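# Loyalty and Vacillation in Case-Based Optimization

Claude

*Autonomous unpublished manuscript*

A case-based decision maker is "loyal" if she chooses a single act with limit frequency 1. She "vacillates" if her choice frequencies have no limit. Gilboa and Schmeidler proved that any infinite, sparse schedule of ambitious periods gives frequency 1 to the set of expected-utility maximizers. We show that this cannot in general be strengthened to convergence of behavior. Suppose that variances are finite and that there are several optimal acts, all risky. Then loyalty obtains exactly when a series determined by the schedule converges. When it diverges, we compute the almost sure upper and lower frequency of every optimal act. For two acts with different means, the same quantities govern whether the number of reversals of behavior is bounded in probability, uniformly in the difference of means. *Journal of Economic Literature* Classification Numbers: C61, D81, D83.

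## 1. INTRODUCTION

Gilboa and Schmeidler (1996) study a decision maker who evaluates an act by adding up its past payoffs, each measured against her current aspiration level. In most periods this level moves toward the best average payoff on record. In a few "ambitious" periods it is placed above that average. If the ambitious periods never cease but have limit frequency zero, she learns to choose expected-utility maximizers almost all of the time. The conclusion is the same for every such schedule.

Their theorem concerns the *set* of optimal acts. It is natural to hope for more. One would like to say that the decision maker acquires a stable pattern of behavior, so that, for instance, two equally good restaurants have long-run shares of her custom. When one restaurant is slightly better, one would like to say that she does not change her habits too many times before finding it. This paper asks how far the theorem can be improved in these directions.

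In general it cannot be. Let two acts each pay 0 or 1 on the toss of a fair coin, and let the ambitious periods be $\lfloor k(\ln k)^2\rfloor$, $k\ge 3$. With probability 1, each act's share of the entire history exceeds 99% infinitely often and falls below 1% infinitely often. Yet if the exponent 2 is replaced by $1/2$, both shares converge to one half. If it is replaced by 4, one of them converges to 1. Thus behavior converges when ambition is frequent and when it is rare, and fails to converge in between.

Our first result classifies all infinite, sparse, deterministic schedules, with no regularity assumption. It applies to problems with finite variances and at least two optimal acts, none of them riskless. A series test decides whether the decision maker becomes loyal. If she does not, an explicit formula gives the range over which each optimal act's frequency moves. For regularly spaced schedules there are two thresholds. Equal sharing breaks down when the spacing at time $t$ passes an explicit multiple of $\log t$, and loyalty sets in beyond spacings of order $(\log t)^3$.

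Our second result shows that the phenomenon is not confined to exact ties. Take two risky acts whose means differ by $\Delta>0$, holding the noise fixed. Under the schedules that produce vacillation in a tie, the number of reversals of behavior tends to infinity as $\Delta\to0$. Under all the other schedules it is bounded in probability, uniformly in $\Delta\le1$.

The third result concerns the other form of ambition considered by Gilboa and Schmeidler, a high initial aspiration level with no ambitious periods. Here their theorem can be improved. If the optimal acts are risky, the probability of loyalty tends to 1 as the initial level grows, and we find the limiting distribution of the act selected.

The intuition is as follows. By time $t$, sampling error in the averages is of order $t^{-1/2}$. After an ambitious period, the excess of aspiration over performance decays geometrically, and it remains larger than this error for a multiple of $\log t$ periods. During these periods the decision maker is "restless" and chooses an act that she has used little. At other times she essentially follows the best average. If restless periods are common enough, they keep the frequencies level.

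Suppose instead that only a small fraction $\rho$ of the periods are restless. A neglected act has then been tried about $\rho t$ times. To take over, it must keep a good average until it has been tried about $t$ times, and a random walk does this with probability of order $\sqrt\rho$. There is roughly one such opportunity each time the length of history doubles. With spacings $(\log t)^p$, the $k$th doubling offers a chance of order $k^{(1-p)/2}$. These chances are summable exactly when $p>3$.

Section 2 recalls the results on which we build. The model and the theorems appear in Section 3, and Section 4 comments on their scope. The Appendix contains the proofs.

## 2. BACKGROUND

2.1. *The Optimality Theorems.* Gilboa and Schmeidler (1996) prove two results in the model described in Section 3. Their Theorem 1 assumes no ambitious periods. It states that the probability that the optimal acts have total limit frequency 1 tends to 1 as the initial aspiration level grows. Their Theorem 2 states that this probability equals 1, for any initial level, if the set of ambitious periods is infinite and *sparse*, that is, of density zero. We use the latter and call it the *optimality theorem*.

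Later work has varied the environment. Pazgal (1997) considers case-based players in mutual interests games. Guerdjikova (2008) allows similarity between acts and shows that optimality may then fail. We keep the original environment and examine the strength of the conclusion.

2.2. *Choice among Equally Good Acts.* Ties have been studied for other learning rules. Kalvit and Zeevi (2021) show that an upper-confidence-bound rule divides its choices equally, in probability, between two arms with bounded payoffs and the same mean. Zhou, Li, and Wang (2026) study greedy rules, which are absorbed in one arm even when means coincide. Closest to our question are Haupt and Narayanan (2024). They show that $\varepsilon$-greedy choice with vanishing, nonsummable exploration selects a riskless act over symmetric continuous risks of the same mean, with probability tending to 1. The mechanism is the "hot stove" effect of Denrell and March (2001): an underestimate is corrected slowly because it discourages sampling. None of these results describes the almost sure range of the frequencies, or the thresholds at which it changes.

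Our series test has the form of the test of Chung and Erdős (1952) for how little time a random walk can spend on one side of the origin, and it was suggested by that test. The idea that a greedy learner's fate depends on the lowest value of a running average is also known (see Bayati *et al.*, 2020). It underlies our Theorem 3.

## 3. MODEL AND RESULTS

The acts are $1,\dots,n$. Act $i$ has a payoff distribution with mean $\mu_i$ and finite variance $\sigma_i^2$. Write $I=\arg\max_i\mu_i$ and $r=\#I$. The $l$th use of act $i$ pays $\xi_i(l)$, where all the $\xi_i(l)$ are independent. Let $S_i(l)=\xi_i(1)+\dots+\xi_i(l)$, with $S_i(0)=0$.

Let $a_t$ be the act chosen in period $t\ge1$, and put
$$K_i(t)=\#\{s<t\mid a_s=i\},\qquad f_i(t)=K_i(t)/t.$$
For $t\ge2$, let $B_t$ be the largest of the averages $S_i(K_i(t))/K_i(t)$ over the acts already tried.

The aspiration rule is specified by $\alpha\in(0,1)$, $h>0$, an initial level $H_1$, and a deterministic set $N_{\mathrm A}\subseteq\{2,3,\dots\}$ of ambitious periods. For $t\geq 2$,
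$$H_t=\begin{cases}B_t+h&\text{if }t\in N_{\mathrm A},\\ \alpha H_{t-1}+(1-\alpha)B_t&\text{otherwise.}\end{cases}\tag{1}$$
The act $a_t$ maximizes
$$U_i(t)=S_i(K_i(t))-K_i(t)H_t.$$
Ties in $U$ may be broken by any rule that uses only the past and a random device independent of the payoffs.

Let $d(t)$ be the time elapsed since the last ambitious period not later than $t$, with $d(t)=\infty$ if there is none. Call $t$ *restless* if $\alpha^{d(t)}\ge t^{-1/2}$, and let $w(t)$ be the number of restless periods before $t$. The function $w$ is deterministic. The schedule enters our results only through the series
$$\sum_{t\ge1}\frac{\sqrt{w(t)}}{t^{3/2}}\tag{2}$$
and, for $r\ge2$, through the number $\varphi=\liminf_{t\to\infty}\varphi(t)$, where
$$\varphi(t)=\frac1t\min_{1\le s\le t}\left[\frac sr+\frac{w(t)-w(s)}{r-1}\right].\tag{3}$$
Note that $0\le\varphi\le1/r$. If $w(t)/t\to\rho$, then $\varphi=\min\{1/r,\ \rho/(r-1)\}$.

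THEOREM 1. *Assume that $r\ge2$, that $\sigma_i>0$ for all $i\in I$, and that $N_{\mathrm A}$ is infinite and sparse.*

(a) *If* (2) *converges, then with probability 1 there is an $i\in I$ such that $f_i(t)\to1$.*

(b) *If* (2) *diverges, then with probability 1, for every $i\in I$,*
$$\liminf_{t\to\infty}f_i(t)=\varphi\qquad\text{and}\qquad\limsup_{t\to\infty}f_i(t)=1-(r-1)\varphi.$$

Thus limit frequencies exist almost surely if (2) converges or if $\varphi=1/r$. In every other case, almost surely no optimal act has a limit frequency.

To illustrate, suppose that the distance from an ambitious period $t$ to the next one is asymptotic to $c(\log_{1/\alpha}t)^p$, where $c,p>0$. Then $w(t)/t$ is asymptotic to $\min\{1,(\log_{1/\alpha}t)^{1-p}/(2c)\}$, and the theorem gives the following.

| Spacing | Frequencies of the optimal acts |
|---|---|
| $p<1$, or $p=1$ and $c\le r/(2r-2)$ | each converges to $1/r$ |
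| $p=1$ and $c>r/(2r-2)$ | each oscillates between $1/(2c(r-1))$ and $1-1/(2c)$ |
| $1<p\le3$ | each oscillates between 0 and 1 |
| $p>3$ | one converges to 1 |

We turn next to problems with a unique optimal act. Let $n=2$, and fix two distributions with mean zero and positive, finite variances. In *problem* $\Delta$, act 1 pays a draw from the first, and act 2 pays a draw from the second minus $\Delta$.

Fix $\beta\in(1/2,1)$. Call $t_0<\dots<t_q$ an *alternating sequence* if there are acts $i_0,\dots,i_q$, consecutive ones being distinct, with $f_{i_k}(t_k)\ge\beta$ for all $k$. The number of *reversals*, $R_\beta$, is the supremum of $q$ over such sequences, and is zero if there are none. For each $\Delta>0$, the optimality theorem implies that $R_\beta$ is almost surely finite.

THEOREM 2. *Fix the two distributions, $\alpha$, $h$, $H_1$, and an infinite, sparse $N_{\mathrm A}$. Compute $\varphi$ from* (3) *with $r=2$.*

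(a) *Suppose that* (2) *converges or that $\beta>1-\varphi$. Then for every $\varepsilon>0$ there is a $q$ such that $P(R_\beta>q)\le\varepsilon$ in every problem $\Delta\in(0,1]$.*

(b) *Suppose that* (2) *diverges and that $\beta<1-\varphi$. Then $R_\beta\to\infty$ in probability as $\Delta\to0$.*

Hence the optimality theorem can be supplemented by a uniform bound on reversals, at every level $\beta$, if and only if (2) converges or $\varphi=1/2$.

Finally, consider a decision maker whose only ambition is a high initial aspiration level.

THEOREM 3. *Assume that $N_{\mathrm A}=\varnothing$, that $r\ge2$, and that $\sigma_i>0$ for all $i\in I$. Let $(Z_i)_{i\in I}$ be independent standard normal variables. Then, for every $i\in I$,*
$$\lim_{H_1\to\infty}P\big(f_i(t)\to1\big)=P\big(\sigma_i|Z_i|<\sigma_j|Z_j|\text{ for all }j\in I\setminus\{i\}\big).$$

These limits add up to 1. If $I=\{1,2\}$, the limit for act 1 is $(2/\pi)\arctan(\sigma_2/\sigma_1)$.

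## 4. DISCUSSION

4.1. Vacillation among optimal acts costs nothing in long-run average payoff. It does limit what the theory predicts. Under the assumptions of Theorem 1, the only possible limits of behavior are a single optimal act and the uniform mixture of the optimal acts. No schedule produces any other stable division.

4.2. The classification in Theorem 1 does not involve $h$, $H_1$, the sizes of the variances, or the suboptimal acts. By Claim 3 below, convergence of (2) does not depend on $\alpha$ either. In case (b), a very risky optimal act has the same upper and lower frequency as a nearly safe one. By contrast, Theorem 3 displays an aversion to risk beyond that embodied in the utility function. Of two optimal acts, one with half the standard deviation of the other is selected with limiting probability about 0.70.

4.3. Some risk is needed for Theorem 1(a). If there are two acts and both always pay zero, then $H_t>0$ from the first ambitious period on. A least used act is then always chosen, and both frequencies tend to $1/2$ under any schedule.

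4.4. We have not treated schedules that depend on realized payoffs. Theorem 2 is confined to two acts, and it leaves open the level $\beta=1-\varphi$ when (2) diverges.

## APPENDIX: PROOFS

1. *Preliminaries.* Adding a constant to all payoffs and to $H_1$ does not affect choices, so we take $\max_i\mu_i=0$. The letters $c$ and $C$ denote positive deterministic constants that may change from line to line.

We use standard limit theorems, martingale inequalities, and the Hewitt–Savage zero-one law (see Durrett, 2019). We also use the lemma of Kochen and Stone (1964): if $\sum_kP(G_k)=\infty$, then
$$P(G_k\text{ infinitely often})\ge\limsup_{N\to\infty}\frac{\big(\sum_{k\le N}P(G_k)\big)^2}{\sum_{k,k'\le N}P(G_k\cap G_{k'})}.$$

For $i\in I$ and $L\ge1$, let $V_i(L)=\sup_{l\ge L}(-S_i(l)/l)^+$. Applying Doob's inequality on each interval $[2^kL,2^{k+1}L]$ and summing gives
$$E\,V_i(L)\le E\sup_{l\ge L}|S_i(l)|/l\le C/\sqrt L.\tag{4}$$

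The first two claims are random walk estimates of a familiar kind (compare Pemantle and Peres, 1995). We prove the versions that we need.

CLAIM 1. *Let $S$ be a random walk whose steps have finite variance and nonpositive mean and are not identically zero. For $\theta\ge0$, put $Y(l)=S(l)+\theta l$. For $x\ge0$, let $\nu_x$ be the first $l$ with $Y(l)<-x$. For an integer $m\ge1$, let $\tau$ be the first $l\ge m$ such that $Y<-\sqrt m$ throughout $[l-m,l]$. There is a $C$, depending only on the step distribution, such that for all integers $N\ge1$,*
$$E[\nu_x\wedge N]\le C(1+x)(\sqrt N+\theta N),\qquad E[\tau\wedge N]\le C\sqrt m\,(\sqrt N+\theta N).$$

*Proof.* Increasing the steps can only delay $\nu_x$ and $\tau$. We may therefore assume that a step $\xi$ has mean zero and variance $\sigma^2>0$. (Add a constant or, if the steps are a negative constant, give them random signs.)

Choose $b>0$ with $p=E(\xi-b)^+>0$, and let $Y^*(l)=\max_{0\le u\le l}Y(u)$. Reversing the order of the first $l$ steps shows that
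$$P\big(Y^*(l)-Y(l)\le b\big)=P(\nu_b>l).$$
On the event on the left, the next step $\xi$ raises $Y^*$ by at least $(\xi-b)^+$. Summing over $l<N$, we get
$$p\,E[\nu_b\wedge N]\le E\,Y^*(N)\le2\sigma\sqrt N+\theta N.$$
After $\lfloor x/b\rfloor+1$ successive descents by more than $b$, the walk is below $-x$. The strong Markov property and the subadditivity of $u\mapsto u\wedge N$ give the first bound.

The second bound is trivial if $\theta\sqrt m>1$, so assume otherwise. Put $y=(2+2\sigma)\sqrt m$ and wait until $\nu_y$. Then proceed in rounds. A round consists of $m$ steps, followed by a wait (possibly of length zero) until $Y$ is below $-y$.

By Kolmogorov's inequality, with conditional probability at least $3/4$, the walk $S$ never exceeds its value at the start of the round by more than $2\sigma\sqrt m$ during the $m$ steps. In that case $Y$ stays below $-\sqrt m$, and $\tau$ has occurred by the end of these steps. So the expected number of rounds begun before $\tau$ is at most $4/3$.

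The wait in a round is at most a fresh copy of $\nu_x$, where $x$ is the positive part of the change in $Y$ over the $m$ steps. Here $Ex\le(\sigma+1)\sqrt m$. Since $m\wedge N\le\sqrt{mN}$, the length of each round, truncated at $N$, has conditional mean at most $C\sqrt m(\sqrt N+\theta N)$. The same bound holds for $E[\nu_y\wedge N]$, and the claim follows.

CLAIM 2. *Let $S$ have steps of mean zero and variance $\sigma^2\in(0,\infty)$. For integers $1\le m\le t/2$, let $\Pi(m,t)$ be the event that $S(l)\ge0$ for all $m\le l\le t$, and put $p=\sqrt{m/t}$. Then $cp\le P(\Pi(m,t))\le Cp$. If also $t'\ge2t$ and $1\le m'\le t'/2$, then*
$$P\big(\Pi(m,t)\cap\Pi(m',t')\big)\le Cp\left(\sqrt{m'/t'}+\sqrt{t/t'}\right).$$

*Proof.* Write $\Pi=\Pi(m,t)$. Let $\nu$ be the smaller of $t$ and the first $l\ge m$ with $S(l)<0$. Apply Claim 1 from time $m$, with $\theta=0$ and $x=S(m)^+$. This gives $P(\Pi)\le Cp$ and $E\nu\le C\sqrt{mt}$.

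By optional stopping,
$$E[S(t)^2;\Pi]\le\sigma^2E\nu,\qquad E[S(t);\Pi]\ge E[S(\nu);S(m)\ge0]=E\,S(m)^+\ge c\sqrt m,$$
where the last step uses the central limit theorem. The Cauchy–Schwarz inequality now yields
$$cm\le E[S(t);\Pi]^2\le C\sqrt{mt}\,P(\Pi)\le Cm.$$
Hence $P(\Pi)\ge cp$ and $E[S(t);\Pi]\le C\sqrt m$.

Let $u=\max\{t,m'\}\le t'/2$. By Claim 1, the probability of $\Pi(m',t')$ given the first $u$ steps is at most $C(1+S(u)^+)/\sqrt{t'}$. Moreover,
$$E[1+S(u)^+;\Pi]\le(1+\sigma\sqrt{m'})P(\Pi)+E[S(t);\Pi]\le C(p\sqrt{m'}+\sqrt m).$$
Combining these two bounds proves the last assertion.

For $\gamma>0$, let $N_\gamma=\{t\mid\alpha^{d(t)}\ge t^{-\gamma}\}$, and let $w_\gamma(t)$ count its members before $t$. Thus $w=w_{1/2}$.

CLAIM 3. *If $N_{\mathrm A}$ is infinite and $0<\gamma<\gamma'$, then $\limsup_t w_{\gamma'}(t)/w_\gamma(t)\le\gamma'/\gamma$.*

*Proof.* For large $b\in N_{\mathrm A}$, the integers $d\ge0$ with $\alpha^d\ge(b+d)^{-\gamma}$ form an initial segment of length $(\gamma+o(1))\log_{1/\alpha}b$. Consider any initial portion of the stretch from $b$ up to, but excluding, the next ambitious period. It contains at most $\gamma'/\gamma+o(1)$ times as many members of $N_{\gamma'}$ as of $N_\gamma$. Sum over $b$, and note that $w_\gamma(t)\to\infty$.

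The aspiration level follows the best average with a lag, which we now bound. Put $\eta_t=h\alpha^{d(t)}$ in the settings of Theorems 1 and 2. In that of Theorem 3, put $\eta_t=H_1\alpha^{t-1}$, taking $H_1>0$. For $t\ge2$, let $e_t=H_t-B_t-\eta_t$.

CLAIM 4. *There is an almost surely finite $\Lambda$, determined by the $\xi$'s, such that*
$$\sum_{s=2}^t|e_s|\le\Lambda\log t\qquad\text{for all }t\ge2.\tag{5}$$
*It can be chosen independently of $\Delta\in[0,1]$ in Theorem 2, and of $H_1$ in Theorem 3. For every $t$ beyond a time depending only on $\Lambda$, all but $t^{4/5}$ of the periods $s\in[2,t]$ satisfy*
$$S_j(K_j(s))\ge K_j(s)B_s-t^{1/4}-s\eta_s,\qquad\text{where }j=a_s.\tag{6}$$

*Proof.* By (1), $e_t=0$ on $N_{\mathrm A}$, and $e_t=\alpha(e_{t-1}+B_{t-1}-B_t)$ for all other $t\ge3$. In Theorem 3, $e_2=-\alpha B_2$. Otherwise $|e_2|\le|H_1|+|B_2|$. It therefore suffices to bound $\sum_{s\le t}|B_s-B_{s-1}|$.

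Let $X=\sup_{j,l}|S_j(l)|/l$, which is finite by the strong law. The first use of an act changes $B$ by at most $2X$. Its $l$th use, for $l\ge2$, changes $B$ by at most $(|\xi_j(l)|+X)/l$. The strong law and summation by parts show that these terms add up to $O(\log t)$. Shifting payoffs by at most 1 adds at most $C\log t$ to this bound. This proves (5).

An act $i$ with the best average has $U_i(s)=K_i(s)(B_s-H_s)$. So $U_j(s)\ge U_i(s)$ gives
$$S_j(K_j(s))-K_j(s)B_s\ge(K_i(s)-K_j(s))(B_s-H_s)\ge-s(\eta_s+|e_s|).$$
By (5), at most $\Lambda t^{3/4}\log t$ periods $s\le t$ have $|e_s|>t^{-3/4}$. This proves (6).

2. *Proof of Theorem* 1(a). The plan is to find, in the payoff sequence of each rival of a much used act, a succession of stretches on which the rival's average is poor. Each stretch is too long to be crossed in the periods in which the decision maker does not follow the best average. Claim 5 shows that once this process starts, it is unlikely to stop. Claim 6 shows that it is likely to start.

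Define
$$m(t)=w_{3/4}(t+1)+\lceil2t^{4/5}\rceil.$$
If (2) converges, then $\sum_t\sqrt{m(t)}\,t^{-3/2}<\infty$ by Claim 3. The same holds if $N_{\mathrm A}=\varnothing$.

CLAIM 5. *Assume that $\sum_t\sqrt{m(t)}\,t^{-3/2}<\infty$ and that $\sigma_j>0$ for all $j\in I$. Fix $M\ge2$ and $\kappa\in\{0,1\}$. For all large $T$ there are a number $\varepsilon_T$, tending to 0 as $T\to\infty$, and a deterministic function $g_T(t)=o(t)$ with the following property.*

*Given $i\in I$, $L\ge T/M$, and an integer $L'\geq 1$, there is an event of probability at most $\varepsilon_T$ outside which the following implication holds for every sequence of choices and every $T^*\in\{T,T+1,\dots,\infty\}$. Suppose that*

(i) *$K_i(T)\ge L$ and, for each $j\ne i$, we have $K_j(T)\le L'$ and*
$$S_j(l)+\big(V_i(L)+\kappa T^{-1/2}\big)l\le0\quad\text{for some }l\in[L',MT];$$

(ii) *for each finite $t\in[T,T^*]$, all but $m(t)$ of the periods $s\in[T,t]$ satisfy*
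$$S_j(K_j(s))\ge K_j(s)\big(B_s-\kappa s^{-1/2}\big)-\sqrt{m(t)},\quad\text{where }j=a_s.$$

*Then $\sum_{j\ne i}K_j(t)\le g_T(t)$ for all finite $t\in[T,T^*]$.*

*Proof.* For $k\ge0$, put
$$t_k=2^kT,\qquad m_k=m(t_{k+1}),\qquad q_k=\sqrt{m_k/t_k},\qquad\rho_k=\sum_{u\ge k}q_u.$$
Since $m$ is nondecreasing, $\rho_0\to0$ as $T\to\infty$. Take $T\ge M$ so large that $\rho_0\le1/(4n)$. Let $\lambda=1/(4nM^2)$ and
$$\theta_k=V_i(\max\{L,\lambda t_k\})+\kappa t_k^{-1/2}.$$
The $\theta_k$ are nonincreasing and depend only on the payoffs of $i$. We have $\theta_0=V_i(L)+\kappa T^{-1/2}$ and, by (4), $E\theta_k\le C/\sqrt{t_k}$.

For $j\ne i$, let $z_{j,0}$ be the first $l\ge L'$ with $S_j(l)+\theta_0l\le0$. If $z_{j,k}$ is finite, let $\tau_{j,k}$ be the time $\tau$ of Claim 1 for the increments of $S_j$ after $z_{j,k}$, with $\theta=\theta_k$ and $m=m_k$. Put $z_{j,k+1}=z_{j,k}+\tau_{j,k}$. As long as these indices are finite, induction gives $S_j(z_{j,k})+\theta_kz_{j,k}\le0$ and
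$$S_j(l)+\theta_kl<-\sqrt{m_k}\qquad\text{for }z_{j,k+1}-m_k\le l\le z_{j,k+1}.\tag{7}$$
The range in (7) begins no earlier than $z_{j,k}$.

Given the payoffs of $i$, the $z_{j,k}$ are stopping times for $S_j$. Claim 1 with $N=\lceil\rho_kt_k\rceil$, together with Markov's inequality, yields
$$P(z_{j,k}<\infty,\ \tau_{j,k}>\rho_kt_k)\le C\sqrt{m_k}\left((\rho_kt_k)^{-1/2}+E\theta_k\right)\le Cq_k/\sqrt{\rho_k}.$$
Since $q_k=\rho_k-\rho_{k+1}$, we have $\sum_kq_k/\sqrt{\rho_k}\le2\sqrt{\rho_0}$. So the union of these events over $j$ and $k$ has probability at most $\varepsilon_T=C\sqrt{\rho_0}$. Outside it, (i) implies
$$z_{j,k+1}\le y_k:=MT+\sum_{u\le k}\rho_ut_u.$$
Here $y_k=o(t_k)$ and $y_k\le MT+t_k/(2n)$.

We now show by induction that, as long as $t_k\le T^*$,
$$K_j(t_k)\le z_{j,k}\ \text{ for all }j\ne i,\qquad K_i(t_k)\ge\max\{L,\lambda t_k\}.$$
For $k=0$ this follows from (i). Assume it for $k$, and let $t=\min\{t_{k+1},T^*\}$. For $s\in[t_k,t]$ we have $B_s-\kappa s^{-1/2}\ge-\theta_k$.

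If $K_j(t)>z_{j,k+1}$, then $j$ was chosen in $m_k+1$ periods $s\in[t_k,t)$ at which $K_j(s)$ lay in the range in (7). As $m(t)\le m_k$, this contradicts (ii). Hence $K_j(t)\le z_{j,k+1}\le y_k$.

If $t=t_{k+1}$, it follows that $K_i(t)\ge t_k-nMT$. When $2^k\ge2nM$, this is at least $t_{k+1}/4$. Otherwise $K_i(t)\ge L\ge T/M\ge\lambda t_{k+1}$. The induction is complete, and we may take $g_T(t)=ny_k$ for $t_k\le t<t_{k+1}$.

CLAIM 6. *Assume that $\sigma_j>0$ for all $j\in I$. For every $\varepsilon>0$ there are integers $q,Q\ge2$ such that the following holds for all large $T$, uniformly over choice rules that use only the past and the random device. Put $T_k=Q^kT$, and let $i_k$ be the first of the most used acts in $I$ at time $T_k$. With probability at least $1-\varepsilon$, there is a $k\in\{1,\dots,q\}$ such that*
$$S_j(2T_k)+\big(V_{i_k}(T_k/(2n))+T_k^{-1/2}\big)2T_k\le0\qquad\text{for all }j\ne i_k.\tag{8}$$

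*Proof.* Let $\mathcal G_k$ be generated by the device and the first $T_k$ payoffs of every act. Then $i_k$ is $\mathcal G_k$-measurable. Let $D_k\in\mathcal G_k$ be the event that
$$|S_j(l)-l\mu_j|\le C_1\sqrt{T_k}\qquad\text{for all }j\text{ and all }l\le T_k.$$
By Kolmogorov's inequality, we can fix $C_1$ so that $P(D_k)\ge1-\varepsilon/6$.

By (4), we can fix $C_2\ge1$ so that, for each $i\in I$, with probability at least $1/2$,
$$(S_i(T_k)-S_i(l))/l\le C_2/\sqrt{T_k}\qquad\text{for all }l\ge T_k.$$
Put $C_3=2nC_1+C_2$. Let $D_k'\in\mathcal G_{k+1}$ be the event that the last inequality holds for $i=i_k$ and $T_k\le l\le T_{k+1}$, and that
$$S_j(2T_k)-S_j(T_k)\le-(C_1+2C_3+2)\sqrt{T_k}\qquad\text{for all }j\ne i_k.$$
The increments involved are independent of $\mathcal G_k$ and across acts. Apply the central limit theorem for $j\in I$ and the law of large numbers for $j\notin I$. We get $P(D_k'\mid\mathcal G_k)\ge p$ for all large $T$, where $p>0$ does not depend on $q$ or $Q$.

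Choose $q$ with $(1-p)^{q/2}\le\varepsilon/3$. By Markov's inequality, the probability that more than half of $D_1,\dots,D_q$ fail is at most $\varepsilon/3$. By successive conditioning, the probability that at least half hold but no $D_k\cap D_k'$ holds is also at most $\varepsilon/3$. Finally, use (4) to choose $Q$ so that, with probability at least $1-\varepsilon/3$, we have $V_i(T_{k+1})\le T_k^{-1/2}$ for all $i\in I$ and $k\le q$.

On this last event, $D_k\cap D_k'$ implies $V_{i_k}(T_k/(2n))\le C_3/\sqrt{T_k}$. It also implies $S_j(2T_k)\le-(2C_3+2)\sqrt{T_k}$ for $j\ne i_k$. Together these give (8).

We can now prove part (a). Given $\varepsilon$, take $q$ and $Q$ from Claim 6. Apply Claim 5 at each of the times $T_1,\dots,T_q$ and to each $i\in I$, with
$$M=2n,\qquad\kappa=1,\qquad L=T_k/(2n),\qquad L'=T_k,\qquad T^*=\infty.$$
As $T\to\infty$, each of the following has probability tending to 1:

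- None of the $qr$ exceptional events occurs.
- $K_{i_k}(T_k)\ge T_k/(2n)$ for all $k\le q$. This follows from the optimality theorem.
- Condition (ii) holds for every starting time $T_k$. This follows from (6), since $s\eta_s\le hs^{1/4}$ outside $N_{3/4}$, and $(1+h)t^{1/4}\le\sqrt{m(t)}$ for large $t$.

When these hold, (8) supplies condition (i), and so $f_{i_k}(t)\to1$. Thus loyalty has probability at least $1-\varepsilon$, for every $\varepsilon>0$. ∎

3. *Proof of Theorem* 1(b). We first show that restless periods go to little used acts, which confines the frequencies to the asserted range. We then show that each optimal act infinitely often receives nearly all of the other periods, so that the ends of the range are reached. Write $v(t)=\min_{i\in I}K_i(t)$.

CLAIM 7. *Let $0<\gamma<1/2$ and $1/2+\gamma<\delta<1$. Almost surely there is a $T_0\ge2$ such that $K_{a_s}(s)\le v(s)+s^\delta$ for all $s\in N_\gamma$ with $s\ge T_0$.*

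*Proof.* Choose $\zeta>0$ with $1/2+\gamma+\zeta<\delta$. By the law of the iterated logarithm, for large $s$ and all $l\le s$, we have $S_j(l)\le s^{1/2+\zeta}$ for every $j$, and $|S_i(l)|\le s^{1/2+\zeta}$ for $i\in I$. By the optimality theorem, for large $s$ some act in $I$ has been used at least $s/(2n)$ times. Hence $B_s\ge-2ns^{-1/2+\zeta}$.

For large $s\in N_\gamma$, the last ambitious period $b=s-d(s)$ is at least $s/2$. By (1), $H_s$ equals $h\alpha^{d(s)}$ plus a weighted average of $B_b,\dots,B_s$. Since $\gamma<1/2-\zeta$, it follows that $H_s\ge hs^{-\gamma}/2$ for large $s\in N_\gamma$.

For $j=a_s$ and $i\in I$, the inequality $U_j(s)\ge U_i(s)$ gives $(K_j(s)-K_i(s))H_s\le2s^{1/2+\zeta}$. The claim follows.

Fix $\varepsilon>0$, and apply Claim 7 with a $\gamma$ such that $1/(2\gamma)<1+\varepsilon$. Call $s$ a *leveling* period if $s\in N_\gamma$, $s\ge T_0$, and $a_s\in I$. Leveling periods are restless. By Claims 3 and 7 and the optimality theorem, the following hold for all large $t$:

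- All but $\varepsilon t$ of the restless periods before $t$ are leveling.
- Acts outside $I$ are chosen at most $\varepsilon t$ times before $t$.
- At each leveling period $s<t$, we have $K_{a_s}(s)+1\le v(s)+\varepsilon t$.

Below, the constants in $O(\varepsilon t)$ depend only on $n$.

CLAIM 8. *Almost surely, for all large $t$,*
$$v(t)\ge t\varphi(t)-O(\varepsilon t),\tag{9}$$
$$v(t)\ge w(t)/(4n)\qquad\text{whenever }w(t)\ge t^{9/10}.\tag{10}$$

*Proof.* For $j\in I$, let $s_j$ be the last leveling period before $t$ at which $j$ is chosen, with $s_j=1$ if there is none. Let $i$ minimize $s_j$, and put $s=s_i$. Then $K_i(s)\le s/r+\varepsilon t$, and $i$ is chosen in at most one leveling period of $[s,t)$.

For any other $j\in I$, add to $K_j(s)$ the number of leveling periods of $[s,t)$ at which $j$ is chosen. The sum is at most $K_j(s_j)+1\le v(t)+\varepsilon t$. Summing over these $j$ gives
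$$(s-s/r)+w(t)-w(s)\le(r-1)v(t)+O(\varepsilon t),$$
which implies (9).

For (10), use Claim 7 with $\gamma=1/4$ and $\delta=4/5$. Apart from a fixed finite number of periods, each act is chosen in at most $v(t)+t^{4/5}+1$ periods of $N_{1/4}$ before $t$. By Claim 3, for large $t$,
$$w(t)/3\le w_{1/4}(t)\le n\big(v(t)+2t^{4/5}\big).$$
This implies (10).

Since $\varepsilon$ is arbitrary, (9) shows that $\liminf f_i(t)\ge\varphi$ for all $i\in I$. Consequently $\limsup f_i(t)\le1-(r-1)\varphi$.

For the opposite inequalities, take $\varepsilon=1/Q$, where $Q\ge2$ is an integer. At noninteger arguments, $w$ and $v$ are evaluated by rounding up.

CLAIM 9. *If* (2) *diverges, there are integers $t_k$ such that*
$$t_{k+1}\ge2t_k,\qquad\varphi(t_k)\le\varphi+\varepsilon,\qquad w(\varepsilon t_k)\ge t_k^{9/10},\qquad\sum_k\sqrt{w(\varepsilon t_k)/t_k}=\infty.$$

*Proof.* We may ignore the third requirement, since the terms that violate it have a finite sum and can be deleted. If $\liminf w(t)/t>0$, take a rapidly increasing sequence along which $\varphi(t)\le\varphi+\varepsilon$.

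Otherwise put $x_k=w(Q^k)/Q^k$. Since $w$ is nondecreasing, $\liminf x_k=0$ and $\sum_k\sqrt{x_k}=\infty$. Taking $s=1$ in (3) gives $\varphi(Q^k)\le x_k+Q^{-k}$. Also, the time $Q^k$ contributes $\sqrt{\varepsilon x_{k-1}}$ to the required sum.

If $x_k\to0$, use all large powers of $Q$. If not, choose $b$ with $0<b<\min\{\varepsilon/2,\limsup x_k\}$, and use the infinitely many large powers $Q^k$ for which $x_{k-1}>b\ge x_k$. This proves the claim.

Fix $i\in I$, and put $J=I\setminus\{i\}$, $m_k=\lfloor w(\varepsilon t_k)/(4n)\rfloor$, and $p_k=\sqrt{m_k/t_k}$. Then $m_k\to\infty$ and $\sum_kp_k=\infty$. For large $k$, let $G_k$ be the event that
$$S_i(l)\ge0\quad\text{for all }l\in[m_k,t_k],$$
$$S_j(l)<-(h+1)\sqrt{t_k}\quad\text{for all }j\in J\text{ and }l\in[\varepsilon t_k,t_k].$$
The second requirement is independent of the first. By Donsker's theorem, its probability is bounded away from zero. Claim 2 therefore gives $cp_k\le P(G_k)\le Cp_k$ and
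$$P(G_k\cap G_{k'})\le Cp_k\big(p_{k'}+2^{-(k'-k)/2}\big)\qquad\text{for }k<k'.$$
By the Kochen–Stone lemma, infinitely many $G_k$ occur with positive probability. This event is invariant under finite permutations of the i.i.d. vectors $(\xi_j(l))_{j\in I}$, $l\ge1$. By the Hewitt–Savage law, it has probability 1.

Let $t=t_k$ be large, and suppose that $G_k$ occurs. By (10), $K_i(s)\in[m_k,t]$ for all $s\in[\varepsilon t,t]$, so $B_s\ge0$ for these $s$. If $s\le t$ is not restless, then $s\eta_s\le h\sqrt t$. Thus (6) shows that, with at most $t^{4/5}$ exceptions, an act $j\in J$ is chosen at a nonrestless period $s<t$ only if $K_j(s)<\varepsilon t$.

It follows that each $j\in J$ is chosen in only $O(\varepsilon t)$ nonleveling periods before $t$. Looking back from any $s\le t$ to the last leveling period at which $j$ was chosen, if there is one, we obtain
$$K_j(s)\le v(s)+O(\varepsilon t)\le s/r+O(\varepsilon t).\tag{11}$$
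Let $s$ attain the minimum in (3). Then
$$\sum_{j\in J}K_j(t)\le(r-1)\frac sr+w(t)-w(s)+O(\varepsilon t)\le(r-1)\varphi t+O(\varepsilon t).$$
Hence $f_i(t)\ge1-(r-1)\varphi-O(\varepsilon)$. Also $v(t)\le\varphi t+O(\varepsilon t)$, so the first inequality in (11) gives $f_j(t)\le\varphi+O(\varepsilon)$ for every $j\in J$. Since $i$ and $Q$ were arbitrary, part (b) follows. ∎

4. *Proof of Theorem* 2. The idea is that problem $\Delta$ resembles a tie until time $\Delta^{-2}$, and that few reversals can occur afterward. Construct all the problems from the same two mean-zero walks $S_1$ and $S_2$.

We begin with (b). When $n=r=2$, the optimality theorem is vacuous, and the proof of Theorem 1(b) uses only properties of the $\xi$'s. So for almost every realization of the $\xi$'s, *every* sequence of $U$-maximizing choices in problem 0 has $R_\beta=\infty$.

Fix such a realization. Suppose that for some $q$ and some $\Delta_k\to0$, each problem $\Delta_k$ has a $U$-maximizing sequence with $R_\beta\le q$. A subsequence of these sequences converges period by period. For a fixed finite history of choices, $U$ is continuous in $\Delta$, so the limit is $U$-maximizing in problem 0. It also has $R_\beta\le q$, which is a contradiction. This proves (b).

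For (a), fix $\varepsilon>0$ and let $T^*=\lfloor\Delta^{-2}\rfloor$. At any period $s\le T^*$, the actual sums differ from those of the mean-zero walks by at most $\sqrt s$, and the actual averages by at most $s^{-1/2}$.

CLAIM 10. *There is a $T'$, independent of $\Delta$, such that with probability at least $1-\varepsilon/3$, at most one of the two acts ever has frequency $\beta$ or more during $[T',T^*]$.*

*Proof.* Suppose first that (2) converges. Inequality (6) for the actual payoffs implies condition (ii) of Claim 5 for the mean-zero walks, with $\kappa=1$, up to time $T^*$. It does so from a random time that does not depend on $\Delta$. Claim 6 holds uniformly over choice rules, and $K_{i_k}(T_k)\ge T_k/4$ is automatic with two acts.

The last step of the proof of Theorem 1(a) therefore applies, with this finite $T^*$. It gives times $T_1,\dots,T_q$, independent of $\Delta$, such that if $T^*\ge T_q$, the following has probability at least $1-\varepsilon/3$: for some $k$ and some $j$, $K_j(t)\le g_{T_k}(t)$ throughout $[T_k,T^*]$. Choose $T'\ge T_q$ so that $g_{T_k}(t)<t/2$ for all $k\le q$ and $t\ge T'$. If $T^*<T'$, there is nothing to prove.

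Suppose next that $\beta>1-\varphi$. Treat both acts as members of $I$. For $s\le T^*$, the bounds on sums and averages in the proof of Claim 7 hold for the actual payoffs once their constants are doubled. So Claim 7 and (9) hold up to $T^*$, from a random time that does not depend on $\Delta$. Take the error in (9) small enough. Then, from some almost surely finite time that does not depend on $\Delta$, both frequencies exceed $1-\beta$ until $T^*$. Choose $T'$ to exceed that time with probability at least $1-\varepsilon/3$. This proves the claim.

By (4), there is an $M\ge1$, independent of $\Delta$, such that with probability at least $1-\varepsilon/3$,
$$|S_j(l)|\le\Delta l/4\qquad\text{for }j=1,2\text{ and all }l\ge M\Delta^{-2}.$$
On this event, suppose that $f_1(t_0)\ge\beta$ at some $t_0\ge2M\Delta^{-2}$. Consider a period $s\ge t_0$ at which $K_2(s)\ge K_1(s)$ and $a_s=2$. Both counts are at least $M\Delta^{-2}$, so the actual averages $x_1$ and $x_2$ satisfy $x_1\ge x_2+\Delta/2$. The inequality
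$$K_2(s)(x_2-H_s)\ge K_1(s)(x_1-H_s)$$
then forces $H_s<x_2$, and hence $e_s<-\Delta/2$. By (5), at most $2\Lambda\Delta^{-1}\log t$ such periods precede $t$. Therefore
$$K_2(t)-K_1(t)\le2\Lambda\sqrt t\log t\qquad\text{for all }t\ge t_0.$$
Enlarge $T'$, independently of $\Delta$, so that with probability at least $1-\varepsilon/3$ the right side is less than $(2\beta-1)t$ for all $t\ge T'$. Then $f_2(t)<\beta$ for all $t\ge\max\{t_0,T'\}$.

It remains to count. With probability at least $1-\varepsilon$, an alternating sequence has at most $T'$ terms before $T'$, at most one in $[T',T^*]$, and at most two from $\max\{T',2M\Delta^{-2}\}$ on. Any other terms lie in $[\Delta^{-2},2M\Delta^{-2}]$. Consecutive terms $t<t'$ satisfy $(1-\beta)t'\ge\beta t$, so the number of those terms is bounded in terms of $M$ and $\beta$. None of these bounds depends on $\Delta$. ∎

5. *Proof of Theorem* 3. A high initial level makes the decision maker try all acts equally often. We show that she then stays, with high probability, with the act whose average will fall least.

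Put
$$N=\log_{1/\alpha}H_1,\qquad T=\lfloor N-\sqrt N\rfloor,\qquad L=\lfloor(T-1)/n\rfloor,$$
so that $\eta_s=\alpha^{s-1-N}$. For almost every realization of the $\xi$'s, the next two paragraphs apply to all large $H_1$.

For $s\le T$, Claim 4 and the boundedness of the averages give $H_s\ge\alpha^{-\sqrt N}-O(\log N)$. On the other hand, $|S_j(l)|=O(N)$ for $l\le T$. So a least used act is chosen in each of these periods, and $K_j(T)\in\{L,L+1\}$ for all $j$.

For $s\ge N+\sqrt N+1$, we have $s\eta_s\le1$. At most $2\sqrt N+3\le T^{4/5}$ periods lie between $T$ and this time. Hence (6) gives condition (ii) of Claim 5, with $\kappa=0$, $T^*=\infty$, and $m(t)=\lceil2t^{4/5}\rceil$.

Fix $i\in I$ and $M\ge2n$, and take $L'=L+1$. Claim 5 shows that, as $H_1\to\infty$,
$$P\big(f_i(t)\to1\big)\ge P\left(V_i(L)\le\max_{L<l\le ML}\frac{-S_j(l)}{l}\ \text{ for all }j\ne i\right)-o(1).$$

Multiply the independent variables in this event by $\sqrt L$. For $j\notin I$, the resulting variable tends to infinity in probability. For $j\in I$, Donsker's theorem gives the limit in distribution $\sigma_j\max_{1\le u\le M}(-W(u)/u)$, where $W$ is a standard Brownian motion. By symmetry and time inversion, this has the law of $\sigma_j\max_{1/M\le u\le1}W(u)$.

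Likewise, using (4) to control large indices, $\sqrt L\,V_i(L)$ converges in distribution to $\sigma_i\max_{0\le u\le1}W(u)$. By the reflection principle, this has the law of $\sigma_i|Z_i|$. Letting $H_1\to\infty$ and then $M\to\infty$, we obtain
$$\liminf_{H_1\to\infty}P\big(f_i(t)\to1\big)\ge P\big(\sigma_i|Z_i|<\sigma_j|Z_j|\text{ for all }j\in I\setminus\{i\}\big).$$
The events on the left are disjoint for different $i$, and the numbers on the right add up to 1. Hence each limit exists and equals the right side. ∎
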